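\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\bP}{\overline{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
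\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Minimax drift estimation for a subcritical two factor model\\[1mm]
above, at and below the Feller boundary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 62G05, 62C20, 60J60.}
\footnote{\textit{Key words and phrases\/}: affine process, Feller condition, minimax lower bound, nonparametric drift estimation.}

\vspace*{-8mm}

\begin{abstract}
A diffusion is observed continuously on $[0,T]$. Its squared volatility is an independently driven subcritical Cox--Ingersoll--Ross process with drift $a-by$, unit diffusion parameter and positive initial value. Its own drift is a mean reverting affine function plus a bounded perturbation of H\"older smoothness $\beta\geq1$. We prove that the minimax rate for estimating this drift, at a point or in $L^2$ on a bounded interval, is $T^{-\beta/(2\beta+1)}$ for $a>1/2$, $T^{-\beta/(\beta+1)}$ for $a=1/2$, and $T^{-\beta/(2a)}$ for $0<a<1/2$. One estimator attains all three rates. For affine drifts and $a<1/2$, the minimax mean squared error over a compact parameter rectangle is asymptotic to an explicit constant times $T^{-1}\ee^{-(1-2a)bT}$.
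\end{abstract}

\section{Introduction}

The subject of this paper is the two factor model
\begin{align}\label{model}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
\dd X_t=f(X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t,
\end{cases}
\qquad t\geq0,
\end{align}
with $a,b>0$, independent standard Wiener processes $L$ and $B$, and a fixed initial value $(y_0,x_0)\in(0,\infty)\times\RR$. The Cox--Ingersoll--Ross (CIR) process $Y$ stays positive if and only if the Feller condition $a\geq1/2$ holds. The drift $f$ is to be estimated from a continuous record on $[0,T]$.

Barczy, D\"oring, Li and Pap \cite{BDLP} treated the affine case $f(x)=m-\theta x$, $\theta>0$. They proved that the maximum likelihood estimator (MLE) of $(m,\theta)$ is asymptotically normal with rate $T^{-1/2}$ if $a>1/2$, and that the least squares estimator (LSE) has the same property for every $a>0$. We ask how far these results can be improved, in two directions: by removing the assumption that $f$ is affine, and by lowering the risk when the Feller condition fails.

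For the first question, let $f$ be a mean reverting affine function plus a bounded function of H\"older smoothness $\beta\geq1$ (Definition \ref{Def_class}). We show that the minimax rate, at a point and in $L^2$ on a bounded interval, is
\begin{align}\label{rate}
T^{-\beta/d},\qquad\text{where}\qquad
d:=\begin{cases}
2\beta+1&\text{if } a>1/2,\\
\beta+1&\text{if } a=1/2,\\
2a&\text{if } 0<a<1/2,
\end{cases}
\end{align}
see Theorems \ref{Thm_upper} and \ref{Thm_lower}. The lower bound holds even if $a$ and $b$ are known, and the estimator attaining it uses neither. The first line of \eqref{rate} is the classical rate. The exponent $\beta/d$ at $a=1/2$ differs from both of its one-sided limits, and it tends to infinity as $a\downarrow0$. If $a<1/2$, or if $a=1/2$ and $\beta>1$, then an unknown function can be estimated faster than the LSE estimates the two numbers $m$ and $\theta$. For $a<1/2$ the estimator needs only an upper bound for $\beta$. Thus the logarithmic price of pointwise adaptation, found by Lepski \cite{Lep} in Gaussian white noise, is absent there.

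For the second question, let $f$ be affine, let $(m,\theta)$ range over a compact rectangle $\Theta\subset\RR\times(0,\infty)$ with non-empty interior, and suppose that $\nu:=1-2a>0$. Theorem \ref{Thm_affine} gives the exact asymptotics of the minimax risk for every linear combination of $m$ and $\theta$. In particular,
\begin{align}\label{intro_affine}
\inf_{\widehat\theta}\sup_{\Theta}\EE(\widehat\theta-\theta)^2
\sim\frac{(2by_0)^\nu}{\Gamma(1+\nu)}\,\frac{\ee^{-\nu bT}}{T}\,
\max_{\Theta}\frac{\nu\theta(2\theta+b)}{\nu\theta+(1-a)b}
\qquad\text{as } T\to\infty.
\end{align}
The last fraction is the asymptotic variance of the MLE of \cite{BDLP} in the model with $1-a$ in place of $a$.

Here is an informal explanation of \eqref{rate}. The information about $f$ on an interval $J$ of length $h$ is $\int_0^T\one_J(X_s)Y_s^{-1}\dd s$. It has order $Th$ for $a>1/2$, and order $(Th)^2$ for $a=1/2$. For $a<1/2$ it becomes infinite once $Y$ hits zero while $X$ is inside $J$, and the waiting time for this event has order $h^{-2a}$. The rate is $h^\beta$ for the smallest $h$ at which the information reaches $h^{-2\beta}$.

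Likelihood inference for $Y$ alone was developed by Overbeck \cite{Ove} and by Ben Alaya and Kebaier \cite{BK1,BK2}. It is known from these papers that $\int_0^TY_s^{-1}\dd s$ has order $T^2$ for $a=1/2$. For the Heston model, Barczy and Pap \cite{BP} studied the MLE, and Benke and Pap \cite{BenP} obtained minimax bounds under the strict Feller condition. The same condition is assumed in the recent work of Ning \cite{Ning} on the sampled CIR process. The results of \cite{BDLP} were extended to larger affine models by Bolyog and Pap \cite{BolP} and by Ben Alaya, Dahbi and Fathallah \cite{BDF}, with rate $T^{-1/2}$ in the subcritical case. It is also known that a parameter may become exactly identifiable when a diffusion reaches a boundary, see Overbeck \cite{Ove}, Cherny and Urusov \cite{CU} and Jenkins \cite{Jen}. Our Lemma \ref{Lem_exact} is an instance of that principle. For the classical nonparametric theory with non-degenerate noise we refer to Kutoyants \cite{Kut} and Spokoiny \cite{Spo}. We are not aware of earlier published results giving the last two rates in \eqref{rate}, or the asymptotics \eqref{intro_affine}.

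Our estimator combines three existing ideas. Kernel estimators stopped at a prescribed level of information were used by Galtchouk and Pergamenshchikov \cite{GP}. Bandwidths based on the observed information appear in Spokoiny \cite{Spo} and in Delattre and Ga\"{\i}ffas \cite{DG}. Weights $1/(Y+\eps)$, with $\eps$ fixed, were used by du Roy de Chaumaray \cite{dR}. The main work below is to determine how fast the information grows in a shrinking window.

The paper is arranged as follows. Section \ref{sec_prelim} fixes the setting and collects the tools. Section \ref{sec_hit} gives matching upper and lower bounds for the probability of hitting a small rectangle at the boundary $y=0$. Section \ref{sec_info} deduces a lower bound for the local information. Sections \ref{sec_upper} and \ref{sec_lower} prove the two halves of \eqref{rate}, and Section \ref{sec_affine} treats the affine model with $a<1/2$. The Appendix proves the estimates for transition probabilities.

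\section{Preliminaries}\label{sec_prelim}

We fix $a,b,y_0,K,R>0$, $x_0\in\RR$, $\beta\geq1$, and a compact rectangle $\Theta\subset\RR\times(0,\infty)$ with non-empty interior.

\begin{Def}\label{Def_class}
Put $\ell:=\lceil\beta\rceil-1$. Let $\cH_\beta$ be the set of $\ell$ times differentiable functions $g:\RR\to\RR$ with $|g^{(j)}|\leq K$ for $0\leq j\leq\ell$ and
\[
|g^{(\ell)}(x)-g^{(\ell)}(x')|\leq K|x-x'|^{\beta-\ell},\qquad x,x'\in\RR.
\]
Let $\cD_\beta$ be the set of functions $f(x)=m-\theta x+g(x)$ with $(m,\theta)\in\Theta$ and $g\in\cH_\beta$.
\end{Def}

We always assume $f\in\cD_\beta$. These functions have a common Lipschitz constant $K_1$. Given the paths of $Y$ and $\int_0^\cdot\sqrt{Y_s}\,\dd B_s$, the second equation of \eqref{model} is an integral equation with a unique solution. The process $Z:=(Y,X)$ is strong Markov. We write $\PP_z$ if it starts from $z=(y,x)\in[0,\infty)\times\RR$, and $\PP$ or $\PP_f$ if it starts from $(y_0,x_0)$. Put $A_t:=\int_0^tY_s\,\dd s$.

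The letters $c,C$ denote positive constants that may change from line to line. They may depend on the quantities fixed above and on the tuning parameter $\gamma$ of Section \ref{sec_upper}, but not on $f$ or $T$. Any further dependence is shown by a subscript. The length of an interval $J$ is $|J|$.

An estimator is a measurable function of $(Z_t)_{t\in[0,T]}$. Since $\langle X\rangle=A$, it is also a function of $(X_t)_{t\in[0,T]}$ alone, as noted in \cite[Remark 2.5]{BP}. For $a<1/2$ the laws $\PP_f$ are not equivalent. We therefore take integrals of continuous adapted processes with respect to $X$ in the pathwise version of Karandikar \cite{Kar}. This version is a measurable function of the two paths and does not depend on $f$.

We use the following standard facts, see Revuz and Yor \cite[Chapter XI]{RY} and G\"oing-Jaeschke and Yor \cite{GY}. Let $\tau:=\inf\{t\geq0:Y_t=0\}$.

\begin{Pro}\label{Pro_CIR}
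{\rm(i)} We have $Y_t=\ee^{-bt}S_{(\ee^{bt}-1)/(4b)}$, where $S$ is a squared Bessel process of dimension $4a$. If $S_0=0$, then $\EE\exp\{-\lambda\int_0^1S_u\,\dd u\}=(\cosh\sqrt{2\lambda})^{-2a}$ for $\lambda\geq0$.

{\rm(ii)} Put $s_t:=(1-\ee^{-bt})/(2b)$. Under $\PP_z$, the law of $Y_t/s_t$ is a mixture of Gamma laws with unit scale and shape $2a+N$, where $N$ is Poisson with mean $y\ee^{-bt}/s_t$.

{\rm(iii)} Let $a<1/2$ and $\nu:=1-2a$. Then $\tau<\infty$, and $\tau$ is a limit from the right of zeros of $Y$, almost surely. If $\bP$ and $\bE$ refer to the model with $1-a$ in place of $a$, then
\begin{align}\label{dual}
\PP(F\cap\{\tau>T\})=y_0^\nu\,\ee^{-\nu bT}\,\bE\big(Y_T^{-\nu}\one_F\big),
\qquad F\in\sigma(Y_t,B_t:t\leq T).
\end{align}
\end{Pro}

Formula \eqref{dual} is the absolute continuity relation between the dimensions $4a$ and $4-4a$, transported by the time change in (i).

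The next result is from \cite{BDLP2}, see also \cite[Theorem 2.5]{BDLP}.

\begin{Thm}\label{Thm_erg}
If $f(x)=m-\theta x$ with $\theta>0$, then $Z_t$ converges in law to a vector $(Y_\infty,X_\infty)$ having the unique stationary distribution. The variable $Y_\infty$ is Gamma distributed with shape $2a$ and rate $2b$. If $\EE|\phi(Y_\infty,X_\infty)|<\infty$, then $T^{-1}\int_0^T\phi(Z_s)\,\dd s\to\EE\phi(Y_\infty,X_\infty)$ almost surely.
\end{Thm}

We also need the H\'ajek--Le Cam bound, see \cite[Theorem 3.11.5]{VW}.

\begin{Thm}\label{Thm_Hajek}
Suppose that the experiments $(P_{\vt,T})_{\vt\in\Theta}$ are locally asymptotically normal at an interior point $\vt_0$, with scaling $T^{-1/2}$ and invertible information matrix $\cJ$. Then, for all $\alpha\in\RR^2$ and all estimators $t_T$,
\[
\liminf_{T\to\infty}\;T\sup_{\vt\in\Theta}E_{\vt,T}(t_T-\alpha^\top\vt)^2\geq\alpha^\top\cJ^{-1}\alpha.
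\]
\end{Thm}

The last tool is proved in the Appendix.

\begin{Lem}\label{Lem_trans}
Let $z=(y,x)$, let $r>0$, and let $J$ be an interval.

{\rm(i)} For $0<t\leq2$,
\[
\PP_z(Y_t\leq r,\,X_t\in J)\leq C\Big(1\wedge\frac{|J|}{t}\Big)\Big(1\wedge\frac rt\Big)^{2a}.
\]

{\rm(ii)} If $y,|x|\leq\rho$, $J\subset[-\rho,\rho]$ and $r\leq1\leq t\leq2$, then
$\PP_z(Y_t\leq r,\,X_t\in J)\geq c_\rho|J|r^{2a}$.

{\rm(iii)} There is a constant $\kappa\in(0,1)$ such that, if $|x|\leq R+1$, $h\leq1$ and $y\leq r\leq t\leq\kappa h$, then
$\PP_z(Y_t\leq r,\,|X_t-x|\leq h)\geq c\,(r/t)^{2a}$.
\end{Lem}

By (i) and the Markov property, for each $t_0\in(0,1]$ and all $z$,
\begin{align}\label{late}
\PP_z(Y_t\leq r,\,X_t\in J)\leq C_{t_0}|J|(1\wedge r)^{2a},\qquad t\geq t_0.
\end{align}

\section{Hitting probabilities of boundary rectangles}\label{sec_hit}

For $0<\eps<h$ and $u\in\RR$, put
\[
Q(u,h,\eps):=[0,\eps]\times[u-h,u+h],\qquad
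q(h,\eps):=\frac{h}{\int_\eps^ht^{-2a}\,\dd t}.
\]
For $\eps\leq h/2$, the quantity $q(h,\eps)$ is comparable to $h\eps^{2a-1}$, $h/\log(h/\eps)$ or $h^{2a}$, according as $a>1/2$, $a=1/2$ or $a<1/2$.

\begin{Pro}\label{Pro_hit}
Let $|u|\leq R$, $0<h\leq1$, $0<\eps\leq\kappa h/2$ and $Q:=Q(u,h,\eps)$.

{\rm(i)} If $y,|x|\leq\rho$, then $\PP_z(Z_t\in Q\text{ for some }t\in[1,2])\geq c_\rho\,q(h,\eps)$.

{\rm(ii)} If $0<t_0\leq1\leq T$, then $\PP_z(Z_t\in Q\text{ for some }t\in[t_0,T])\leq C_{t_0}T\,q(h,\eps)$ for all $z$.
\end{Pro}

\noindent{\bf Proof.}
Put $G:=\int_\eps^h(\eps/t)^{2a}\,\dd t$, so that $q(h,\eps)=h\eps^{2a}/G$. Restricting the integral to $[\eps,2\eps]$ and to $[h/2,h]$ gives $\eps\leq CG$ and $\eps^{2a}h^{1-2a}\leq2G$.

(i) By Lemma \ref{Lem_trans}(i), for every starting point $z'$,
\[
\EE_{z'}\int_0^1\one_Q(Z_t)\,\dd t
\leq C\Big(\eps+G+h\eps^{2a}\int_h^\infty t^{-1-2a}\,\dd t\Big)\leq CG.
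\]
Lemma \ref{Lem_trans}(ii) and the strong Markov property at the first visit to $Q$ after time $1$ now yield
\[
c_\rho h\eps^{2a}\leq\EE_z\int_1^2\one_Q(Z_t)\,\dd t
\leq CG\;\PP_z(Z_t\in Q\text{ for some }t\in[1,2]).
\]

(ii) Let $Q':=Q(u,2h,\eps)$. By Lemma \ref{Lem_trans}(iii), for every $z'\in Q$,
\[
\EE_{z'}\int_0^1\one_{Q'}(Z_t)\,\dd t\geq c\int_\eps^{\kappa h}(\eps/t)^{2a}\,\dd t\geq\frac{c\kappa}{2}\,G,
\]
since the integrand decreases and $\kappa h-\eps\geq\kappa h/2$. On the other hand, \eqref{late} bounds the expected time spent in $Q'$ during $[t_0,T+1]$ by $C_{t_0}Th\eps^{2a}$. The strong Markov property at the first visit to $Q$ after time $t_0$ gives the assertion.
\proofend

\section{Growth of the local information}\label{sec_info}

Let $k(x):=1\wedge(2-2|x|)^+$. Thus $k=1$ on $[-1/2,1/2]$ and $k=0$ outside $[-1,1]$. For $u\in\RR$, $0<h\leq1$ and $H\geq1$, define
\begin{align}\label{weight}
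w(y,x):=\frac{k((x-u)/h)}{y+\ee^{-6\sqrt H}},\qquad
\Lambda_t:=\int_0^tw(Z_s)\,\dd s,
\end{align}
and
\[
p(h,H):=\begin{cases}
h/H&\text{if }a>1/2,\\
h/\sqrt H&\text{if }a=1/2,\\
h^{2a}&\text{if }a<1/2.
\end{cases}
\]
In this section $\eps:=\ee^{-6\sqrt H}$. We first show that, for $a\leq1/2$, one visit to a sufficiently thin rectangle yields information $H$ with probability at least $1/2$.

\begin{Lem}\label{Lem_dip}
Let $a\leq1/2$. There is a constant $H_0\geq1$ such that, if $|u|\leq R$, $0<h\leq1$ and $H\geq H_0\vee h^{-2}$, then $\PP_z(\Lambda_1\geq H)\geq1/2$ for all $z\in Q(u,h/4,\eps)$.
\end{Lem}

\noindent{\bf Proof.}
Note that $y+\eps\leq2\eps<\sqrt\eps$. Let $\zeta$ be the first time $t$ at which one of the equalities
\begin{align}\label{three}
\int_0^t\frac{\dd s}{Y_s+\eps}=H,\qquad Y_t+\eps=\sqrt\eps,\qquad|X_t-x|=\frac h4
\end{align}
holds. Then $\zeta\leq H\sqrt\eps\leq1$.

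Let $\phi(r):=\log^2(1+r/\eps)$ for $r\geq0$. Since $a-br\leq1/2$ and $\phi'\geq0$,
\[
(a-br)\phi'(r)+\frac r2\phi''(r)\leq\frac{\eps\log(1+r/\eps)+r}{(r+\eps)^2}\leq\frac{2}{r+\eps}.
\]
It\^o's formula gives $\EE_z\phi(Y_\zeta)\leq\log^22+2H\leq3H$. If the second equality in \eqref{three} holds at $\zeta$, then $\phi(Y_\zeta)=9H$. This event therefore has probability at most $1/3$.

Up to time $\zeta$ we have $|f(X_t)|\leq C$ and $Y_t\leq\sqrt\eps$. Hence $\EE_z(X_\zeta-x)^2\leq CH^2\eps$, and the third equality holds at $\zeta$ with probability at most $Ch^{-2}H^2\eps\leq CH^3\ee^{-6\sqrt H}$. This is at most $1/6$ if $H_0$ is large.

So, with probability at least $1/2$, the first equality holds at $\zeta$. Since $|X_t-u|\leq h/2$ on $[0,\zeta]$, it implies $\Lambda_\zeta=H$.
\proofend

\begin{Pro}\label{Pro_info}
Let $a>0$. There is a constant $H_0\geq1$ such that, if $|u|\leq R$, $0<h\leq1$, $H\geq H_0\vee h^{-2}$ and $T\geq1$, then
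\[
\PP(\Lambda_T<H)\leq C\exp\{-cT\,p(h,H)\}.
\]
\end{Pro}

\noindent{\bf Proof.}
Write $p:=p(h,H)\leq1$ and $V(z):=1+y+|x|$. First we check that, for every $\rho\geq1$,
\begin{align}\label{block}
\EE_z\,\ee^{-\Lambda_3/H}\leq1-c_\rho\,p\qquad\text{if }V(z)\leq\rho.
\end{align}
Suppose that $a>1/2$. Let $O\leq1$ be the time spent by $Z$ in $[0,1]\times[u-h/2,u+h/2]$ during $[1,2]$. Then $\Lambda_3\geq O/2$, and so $1-\ee^{-\Lambda_3/H}\geq O/(4H)$. Lemma \ref{Lem_trans}(ii) gives $\EE_zO\geq c_\rho h$, and \eqref{block} follows.

Suppose that $a\leq1/2$. Since $h\geq H^{-1/2}$, we have $\eps\leq\kappa h/8$ if $H_0$ is large. Moreover $q(h/4,\eps)\geq cp$, where for $a=1/2$ we use $\log(1/\eps)=6\sqrt H$. By Proposition \ref{Pro_hit}(i), Lemma \ref{Lem_dip} and the strong Markov property, $\PP_z(\Lambda_3\geq H)\geq c_\rho p$. This again gives \eqref{block}.

Next we count the visits to a compact set. If $f(x)=m-\theta x+g(x)$, then
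\[
X_t=\ee^{-\theta t}x+\int_0^t\ee^{-\theta(t-s)}(m+g(X_s))\,\dd s+\int_0^t\ee^{-\theta(t-s)}\sqrt{Y_s}\,\dd B_s.
\]
Together with $\EE_zY_t\leq\ee^{-bt}y+a/b$, this gives $\EE_zV(Z_3)\leq\ee^{-3(b\wedge\theta)}V(z)+C\sqrt{V(z)}$. Hence there are constants $\lambda\in(0,1)$ and $\rho,C_1\geq1$ such that
\[
\EE_zV(Z_3)\leq\lambda V(z)\quad\text{if }V(z)>\rho,\qquad\quad
\EE_zV(Z_3)\leq\lambda C_1V(z)\quad\text{for all }z.
\]
Let $N_n$ be the number of $i\in\{0,\ldots,n-1\}$ with $V(Z_{3i})\leq\rho$. By the last display and \eqref{block}, both
\[
V(Z_{3n})\,\lambda^{-n}C_1^{-N_n}\qquad\text{and}\qquad\exp\{-\Lambda_{3n}/H+c_\rho\,pN_n\}
\]
are supermartingales in $n$. Choose $\delta>0$ with $\lambda C_1^\delta<1$. Markov's inequality yields
\[
\PP(N_n\leq\delta n)\leq V(y_0,x_0)(\lambda C_1^\delta)^n,\qquad
\PP(\Lambda_{3n}<H,\,N_n>\delta n)\leq\ee^{1-c_\rho\delta pn}.
\]
Take $n=\lfloor T/3\rfloor$ and recall that $p\leq1$.
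\proofend

\section{Existence and asymptotic behaviour of a local estimator}\label{sec_upper}

Fix a tuning parameter $\gamma\geq1$, and put $l:=\lceil\gamma\rceil-1$. Let $x$ be the point at which $f$ is to be estimated. For $n\in\ZZ_+$ and $j\in\{0,\ldots,l\}$, let $w_{n,j}$ and $\Lambda^{n,j}$ be given by \eqref{weight} with
\[
h=h_n:=2^{-n},\qquad H=H_n:=h_n^{-2\gamma},\qquad u=u_{n,j}:=x+3jh_n.
\]
Put $\sigma_{n,j}:=\inf\{t\geq0:\Lambda_t^{n,j}=H_n\}$. We call the scale $n$ \emph{complete} if $\sigma_{n,j}\leq T$ for all $j$. For a complete scale define
\[
D_{n,j}:=\frac1{H_n}\int_0^{\sigma_{n,j}}w_{n,j}(Z_s)\,\dd X_s,\qquad
\mu_{n,j}(\phi):=\frac1{H_n}\int_0^{\sigma_{n,j}}\phi(X_s)\,w_{n,j}(Z_s)\,\dd s.
\]
Then $\mu_{n,j}$ is an observable probability measure on $[u_{n,j}-h_n,u_{n,j}+h_n]$.

\begin{Lem}\label{Lem_poly}
If the scale $n$ is complete, then there is a unique polynomial $P_n$ of degree at most $l$ with $\mu_{n,j}(P_n)=D_{n,j}$ for all $j$. Every polynomial $P$ of degree at most $l$ satisfies $|P(x)|\leq C\max_j|\mu_{n,j}(P)|$.
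\end{Lem}

\noindent{\bf Proof.}
By the intermediate value theorem, $\mu_{n,j}(P)=P(x_j')$ for some $x_j'$ with $|x_j'-u_{n,j}|\leq h_n$. These $l+1$ points are at least $h_n$ apart and lie within $(3l+1)h_n$ of $x$. Lagrange's interpolation formula gives the inequality. It also shows that the linear map $P\mapsto(\mu_{n,j}(P))_{j=0}^l$ is injective, hence bijective.
\proofend

\medskip
Let $\widehat n$ be the largest complete scale not exceeding $T$, and put
\[
\widehat f_T(x):=P_{\widehat n}(x).
\]
If there is no such scale, put $\widehat f_T(x):=0$. The construction uses only $\gamma$ and the data.

\begin{Thm}\label{Thm_upper}
Let $a,b,y_0>0$ and $\beta\geq1$. Suppose either that $\gamma=\beta$, or that $a<1/2$ and $\gamma\geq\beta$. Then, with $d$ as in \eqref{rate}, for all sufficiently large $T$,
\[
\sup_{f\in\cD_\beta}\;\sup_{|x|\leq R}\EE_f\big(\widehat f_T(x)-f(x)\big)^2\leq C\,T^{-2\beta/d}.
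\]
Consequently, $\sup_{f\in\cD_\beta}\EE_f\int_{-R}^R(\widehat f_T(x)-f(x))^2\,\dd x\leq C\,T^{-2\beta/d}$.
\end{Thm}

\noindent{\bf Proof.}
Put
\[
\xi_{n,j}:=\frac1{H_n}\int_0^{\sigma_{n,j}\wedge T}w_{n,j}(Z_s)\sqrt{Y_s}\,\dd B_s,\qquad
\eta_n:=h_n^\beta+\sum_{j=0}^l|\xi_{n,j}|.
\]
Since $w_{n,j}(Z_s)Y_s\leq1$, the martingale defining $\xi_{n,j}$ has quadratic variation at most $1/H_n\leq h_n^{2\beta}$. By the Burkholder--Davis--Gundy inequality, $\EE\eta_n^4\leq Ch_n^{4\beta}$.

Let $\pi$ be the Taylor polynomial of $f$ at $x$ of degree $\ell\leq l$. If the scale $n$ is complete, then
\[
\mu_{n,j}(P_n-\pi)=\mu_{n,j}(f-\pi)+\xi_{n,j},\qquad|\mu_{n,j}(f-\pi)|\leq Ch_n^\beta.
\]
Lemma \ref{Lem_poly} therefore gives $|P_n(x)-f(x)|\leq C\eta_n$.

Under either assumption on $\gamma$ we have $p(h_n,H_n)=h_n^d$ and $H_n\geq h_n^{-2}$. Apply Proposition \ref{Pro_info} with $R+3l$ in place of $R$. It yields a constant $n_0$ such that
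\begin{align}\label{incomplete}
\PP(\text{the scale $n$ is not complete})\leq C\exp\{-cTh_n^d\},\qquad n\geq n_0.
\end{align}
Let $n_T$ be the least $n$ with $Th_n^d\leq1$. For large $T$ we have $n_0\leq n_T\leq T$. If $\widehat n=n<n_T$, then the scale $(n+1)\vee n_0$ is not complete. If $\widehat n$ does not exist, then the scale $n_0$ is not complete, and the error is $|f(x)|\leq C$. By \eqref{incomplete} and the Cauchy--Schwarz inequality,
\[
\EE\big(\widehat f_T(x)-f(x)\big)^2
\leq C\sum_{n\geq n_T}h_n^{2\beta}+C\sum_{n<n_T}h_n^{2\beta}\ee^{-cTh_n^d}+C\ee^{-cT}.
\]
The first sum is at most $CT^{-2\beta/d}$. The second is at most $T^{-2\beta/d}\sum_{i\geq1}4^{\beta i}\exp\{-c2^{d(i-1)}\}$, and this series converges.
\proofend

\section{Minimax lower bound for the drift function}\label{sec_lower}

For $a\leq1/2$ we have $\EE(1/Y_\infty)=\infty$, and the usual bound through the Kullback--Leibler divergence is not available. We damp the difference of the two drifts where $Y$ is below a threshold. The cost of doing so is the hitting probability from Proposition \ref{Pro_hit}(ii).

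\begin{Pro}\label{Pro_TV}
There is a constant $\delta>0$ such that the following holds for all sufficiently large $T$, with $h:=(\delta/T)^{1/d}$. If $|u|\leq R$ and $f_0,f_1\in\cD_\beta$ satisfy $|f_1-f_0|\leq h^\beta\one_{[u-h,u+h]}$, then the laws of $(Z_t)_{t\in[0,T]}$ under $\PP_{f_0}$ and $\PP_{f_1}$ are at total variation distance at most $1/2$.
\end{Pro}

\noindent{\bf Proof.}
Put $J:=[u-h,u+h]$ and $\Delta:=f_1-f_0$. Let
\[
\eps:=\begin{cases}\exp\{-h^{-\beta}\}&\text{if }a\geq1/2,\\ h^2&\text{if }a<1/2.\end{cases}
\]
For small $h$ we have $\eps\leq\kappa h/2$ and
\begin{align}\label{balance}
q(h,\eps)\leq Ch^d,\qquad h^{2\beta+1}\int_\eps^\infty(1\wedge r)^{2a}\,\frac{\dd r}{r^2}\leq Ch^d.
\end{align}
The first inequality follows from the orders of $q$ listed in Section \ref{sec_hit}. The integral in the second is at most $C$, $Ch^{-\beta}$ or $Ch^{4a-2}$, according as $a>1/2$, $a=1/2$ or $a<1/2$. In the last case we use $2\beta+4a-1\geq2a$.

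Fix $t_0\in(0,1]$ such that $\PP(\min_{t\leq t_0}Y_t\leq y_0/2)\leq1/8$. Put $e(t):=y_0/2$ for $t<t_0$ and $e(t):=\eps$ for $t\geq t_0$. Consider the event
\[
\Omega_T:=\{Y_t\geq e(t)\text{ for all }t\leq T\text{ with }X_t\in J\}.
\]
By Proposition \ref{Pro_hit}(ii) and \eqref{balance}, $\PP_{f_0}(\Omega_T^c)\leq1/8+C\delta$.

The process $\psi_t:=\Delta(X_t)\sqrt{Y_t}/(Y_t\vee e(t))$ is bounded. Hence
\[
\frac{\dd\widetilde\PP}{\dd\PP_{f_0}}:=\exp\Big\{\int_0^T\psi_t\,\dd B_t-\frac12\int_0^T\psi_t^2\,\dd t\Big\}
\]
defines a probability measure. Under $\widetilde\PP$, the processes $L$ and $\widetilde B:=B-\int_0^\cdot\psi_t\,\dd t$ are independent Wiener processes on $[0,T]$, and
\[
\dd X_t=\Big(f_0(X_t)+\Delta(X_t)\frac{Y_t}{Y_t\vee e(t)}\Big)\dd t+\sqrt{Y_t}\,\dd\widetilde B_t.
\]
On $\Omega_T$ this drift equals $f_1(X_t)$ for all $t\leq T$. So, on $\Omega_T$, the process $Z$ coincides with the solution of \eqref{model} with drift $f_1$ driven by $(L,\widetilde B)$. Thus $\widetilde\PP(\{Z\in F\}\cap\Omega_T)\leq\PP_{f_1}(Z\in F)$ for every Borel set $F$ of paths on $[0,T]$. By Pinsker's inequality,
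\begin{align}\label{TV}
\PP_{f_0}(Z\in F)-\PP_{f_1}(Z\in F)
\leq\PP_{f_0}(\Omega_T^c)+\frac12\Big(\EE_{f_0}\int_0^T\psi_t^2\,\dd t\Big)^{1/2}.
\end{align}
For $t<t_0$ we have $\psi_t^2\leq2h^{2\beta}/y_0$. For $t\geq t_0$, \eqref{late} and \eqref{balance} give
\[
\EE_{f_0}\psi_t^2\leq h^{2\beta}\,\EE_{f_0}\frac{\one_J(X_t)}{Y_t\vee\eps}
=h^{2\beta}\int_\eps^\infty\PP_{f_0}(Y_t\leq r,\,X_t\in J)\,\frac{\dd r}{r^2}\leq Ch^d.
\]
The right hand side of \eqref{TV} is therefore at most $1/8+C\delta+C(h^{2\beta}+\delta)^{1/2}$, with $C$ independent of $\delta$. Choose first $\delta$ small and then $T$ large.
\proofend

\begin{Thm}\label{Thm_lower}
Let $a,b,y_0>0$ and $\beta\geq1$, and let $d$ be as in \eqref{rate}. For all sufficiently large $T$ and all $|x|\leq R$,
\[
\inf_{\widehat f}\sup_{f\in\cD_\beta}\EE_f\big(\widehat f(x)-f(x)\big)^2\geq c\,T^{-2\beta/d},
\qquad
\inf_{\widehat f}\sup_{f\in\cD_\beta}\EE_f\|\widehat f-f\|_{L^2[-R,R]}^2\geq c\,T^{-2\beta/d}.
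\]
The infima are over all estimators based on $(Y_t,X_t)_{t\in[0,T]}$, including those which use $a$ and $b$.
\end{Thm}

\noindent{\bf Proof.}
Let $h$ be as in Proposition \ref{Pro_TV}, and let $f_0\in\cD_\beta$ be affine with coefficients in $\Theta$. Take a smooth function $\phi:\RR\to[0,1]$ supported in $[-1,1]$ with $\phi(0)=1$, and put $\phi_u:=c_0h^\beta\phi((\cdot-u)/h)$. If the constant $c_0\in(0,1]$ is small, then every finite sum of functions $\phi_u$ with centres at least $2h$ apart belongs to $\cH_\beta$.

The drifts $f_0$ and $f_0+\phi_x$ differ by $c_0h^\beta$ at $x$. By Proposition \ref{Pro_TV}, the two error probabilities of any test between them add up to at least $1/2$. Hence, under one of them, $|\widehat f(x)-f(x)|\geq c_0h^\beta/2$ with probability at least $1/4$. This proves the first bound.

For the second, put $n:=\lfloor R/h\rfloor$ and $u_j:=-R+(2j-1)h$. Consider the drifts $f_0+\sum_{j=1}^n\omega_j\phi_{u_j}$ with $\omega\in\{0,1\}^n$. Proposition \ref{Pro_TV} applies to any two of them which differ in one coordinate of $\omega$. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the maximal risk from below by $cn\|\phi_{u_1}\|_{L^2}^2\geq ch^{2\beta}$.
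\proofend

\section{Asymptotic behaviour of the minimax risk in the affine model}\label{sec_affine}

In this section $a<1/2$, $\nu=1-2a$, and $f(x)=m-\theta x=v(x)^\top\vt$, where $v(x):=(1,-x)^\top$ and $\vt:=(m,\theta)^\top\in\Theta$.

\begin{Thm}\label{Thm_affine}
If $0<a<1/2$, $b,y_0>0$ and $\alpha=(\alpha_1,\alpha_2)^\top\in\RR^2$, then
\[
\lim_{T\to\infty}T\ee^{\nu bT}\,\inf_{t_T}\sup_{\vt\in\Theta}\EE_\vt(t_T-\alpha^\top\vt)^2
=\frac{(2by_0)^\nu}{\Gamma(1+\nu)}\,\max_{\vt\in\Theta}\Sigma_\alpha(\vt),
\]
where the infimum is over all estimators and
\[
\Sigma_\alpha(\vt):=\frac{\nu}{2b}\,\alpha_1^2
+\frac{\nu\theta(2\theta+b)}{\nu\theta+(1-a)b}\Big(\frac m\theta\,\alpha_1+\alpha_2\Big)^2.
\]
The limit is attained by an estimator which does not depend on $a$, $b$ or $\Theta$.
\end{Thm}

The first lemma shows that only the event $\{\tau>T\}$ contributes to the minimax risk.

\begin{Lem}\label{Lem_exact}
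There is an estimator which, for every $\vt$, equals $\vt$ almost surely on $\{\tau\leq T\}$.
\end{Lem}

\noindent{\bf Proof.}
Almost surely $Y_T>0$, and $Y_s>0$ for all rational $s\geq0$. For such $s$, let $\tau_s$ be the first zero of $Y$ after $s$. For $s\leq t<\tau_s$,
\[
\log Y_t=\log Y_s+\int_s^t\Big(\frac{a-1/2}{Y_r}-b\Big)\dd r+\int_s^t\frac{\dd L_r}{\sqrt{Y_r}}.
\]
The left hand side tends to $-\infty$ as $t\uparrow\tau_s$, which forces $\int_s^{\tau_s}Y_r^{-1}\dd r=\infty$. By the continuity of $X$ and the strong law for continuous local martingales,
\[
\lim_{t\uparrow\tau_s}\frac{\int_s^tY_r^{-1}\,\dd X_r}{\int_s^tY_r^{-1}\,\dd r}=m-\theta X_{\tau_s}\qquad\text{a.s.}
\]
Taking $s=0$ recovers $m-\theta X_\tau$. On $\{\tau<T\}$, Proposition \ref{Pro_CIR}(iii) provides a rational $s>\tau$ with $\tau_s<T$. We take the first one in a fixed enumeration. Given $Y$ and $X_\tau$, the variable $X_{\tau_s}$ is Gaussian with variance $\int_\tau^{\tau_s}\ee^{-2\theta(\tau_s-r)}Y_r\,\dd r>0$. So $X_{\tau_s}\neq X_\tau$ almost surely, and the two recovered values determine $\vt$.
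\proofend

\medskip
Let $\PP^*_{\vt,T}:=\PP_\vt(\,\cdot\,|\,\tau>T)$. On $\{\tau>T\}$ define
\[
I_T:=\frac1T\int_0^T\frac{v(X_s)v(X_s)^\top}{Y_s}\,\dd s,\qquad
M_T:=\frac1{\sqrt T}\int_0^T\frac{v(X_s)}{\sqrt{Y_s}}\,\dd B_s,
\]
and let $\lambda_T$ be the smaller eigenvalue of $I_T$. If $\tau>T$ and $\lambda_T\geq1/T$, let $\widehat\vt_T$ be the MLE of \cite{BDLP}:
\begin{align}\label{MLE}
\widehat\vt_T:=\frac1T\,I_T^{-1}\int_0^T\frac{v(X_s)}{Y_s}\,\dd X_s=\vt+\frac1{\sqrt T}\,I_T^{-1}M_T.
\end{align}
If $\tau>T$ and $\lambda_T<1/T$, put $\widehat\vt_T:=0$. If $\tau\leq T$, let $\widehat\vt_T$ be the estimator of Lemma \ref{Lem_exact}.

Recall that $\bP$ refers to the parameter $1-a$, and note that $2(1-a)=1+\nu$. By Proposition \ref{Pro_CIR}(ii), for $0<r<1+\nu$ and all $t>0$,
\begin{align}\label{negmom}
\bE Y_t^{-r}=s_t^{-r}\,\EE\frac{\Gamma(1+\nu+N-r)}{\Gamma(1+\nu+N)}
\leq C_r\,s_t^{-r}\,\EE(1+N)^{-r}\leq C_r\big(s_t+y_0\ee^{-bt}\big)^{-r}\leq C_r.
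\end{align}
Since $2\nu<1+\nu$, the variables $Y_T^{-\nu}$ are bounded in $L^2(\bP)$. Hence $\bE Y_T^{-\nu}\to\bE Y_\infty^{-\nu}=(2b)^\nu/\Gamma(1+\nu)$. Now \eqref{dual} and the Cauchy--Schwarz inequality give
\begin{align}\label{survival}
\PP(\tau>T)\sim\frac{(2by_0)^\nu}{\Gamma(1+\nu)}\,\ee^{-\nu bT},
\qquad
\EE^*_{\vt,T}\,\xi\leq C\big(\bE_\vt\,\xi^2\big)^{1/2}
\end{align}
for every non-negative functional $\xi$ of $(Y_t,B_t)_{t\in[0,T]}$.

\begin{Lem}\label{Lem_CLT}
There are positive definite matrices $\cJ(\vt)$ with $\alpha^\top\cJ(\vt)^{-1}\alpha=\Sigma_\alpha(\vt)$ for all $\alpha$, such that the following holds. If $\vt_T\to\vt$ in $\Theta$, then, under $\PP^*_{\vt_T,T}$, we have $I_T\to\cJ(\vt)$ in probability and $M_T\to\cN_2(0,\cJ(\vt))$ in law.
\end{Lem}

\noindent{\bf Proof.}
Put $\cJ(\vt):=\bE_\vt\big(v(X_\infty)v(X_\infty)^\top/Y_\infty\big)$. To compute it, take a stationary version $(Y',X')$, indexed by $\RR$, of the model with parameter $1-a$. Given $Y'$, the variable $X_0'-m/\theta$ is centred Gaussian with variance $\int_0^\infty\ee^{-2\theta s}Y'_{-s}\,\dd s$. The process $Y'$ is reversible, so
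\[
\EE(Y'_{-s}\,|\,Y'_0)=\frac{1-a}b+\Big(Y'_0-\frac{1-a}b\Big)\ee^{-bs},\qquad
\EE\Big(\big(X'_0-\tfrac m\theta\big)^2\,\Big|\,Y'_0\Big)=\frac{Y'_0+(1-a)/(2\theta)}{2\theta+b}.
\]
It follows that
\[
\bE\frac1{Y_\infty}=\frac{2b}\nu,\qquad
\bE_\vt\frac{X_\infty-m/\theta}{Y_\infty}=0,\qquad
\bE_\vt\frac{(X_\infty-m/\theta)^2}{Y_\infty}=\frac{\nu\theta+(1-a)b}{\nu\theta(2\theta+b)}.
\]
Inverting $\cJ(\vt)$ gives $\Sigma_\alpha(\vt)$.

By Theorem \ref{Thm_erg}, $I_T\to\cJ(\vt)$ almost surely under $\bP_\vt$. To let the parameter vary, drive the solutions $X^\vt$ and $X^{\vt'}$ by the same $(Y,B)$. Their difference $D:=X^{\vt'}-X^\vt$ solves
\[
\dot D_t=-\theta'D_t+(m'-m)-(\theta'-\theta)X_t^\vt,\qquad D_0=0.
\]
All moments of $Y_t$ are bounded in $t$. By conditional normality, all moments of $X_t^\vt$ are bounded in $t$ and $\vt$. Hence $\|D_t\|_{L^r(\bP)}\leq C_r\|\vt'-\vt\|$ for every $r\geq1$. By H\"older's inequality and \eqref{negmom} with an exponent in $(1,1+\nu)$, the corresponding matrices $I_T$ differ by at most $C\|\vt'-\vt\|$ in $L^1(\bP)$. So $I_T\to\cJ(\vt)$ in probability under $\bP_{\vt_T}$, and, by \eqref{survival}, also under $\PP^*_{\vt_T,T}$.

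The event $\{\tau>T\}$ depends on $Y$ only. Under $\PP^*_{\vt_T,T}$, the process $B$ is therefore a Wiener process in the filtration enlarged by the whole path of $Y$. By the Dambis--Dubins--Schwarz theorem, for each $\eta\in\RR^2$ the variable $\eta^\top M_T$ is a Wiener process evaluated at time $\eta^\top I_T\eta$. This time converges in probability to the constant $\eta^\top\cJ(\vt)\eta$, which proves the last assertion.
\proofend

\begin{Lem}\label{Lem_UI}
We have $\sup_{T\geq1}\sup_{\vt\in\Theta}T^2\,\EE^*_{\vt,T}\|\widehat\vt_T-\vt\|^4<\infty$.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{survival}, it is enough to bound $T^4\,\bE_\vt\|\widehat\vt_T-\vt\|^8$. For a unit vector $\eta$, the inequality $|\eta^\top v(x)|\geq1$ holds throughout one of the intervals $[1,3]$ and $[-3,-1]$. So $T\lambda_T$ is at least the smaller of the two variables $\Lambda_T$ in \eqref{weight} with $h=1$ and $u=\pm2$. Apply Proposition \ref{Pro_info} with the parameter $1-a>1/2$ and $R=2$. It gives
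\[
\bP_\vt(T\lambda_T<H)\leq C\ee^{-cT/H}
\]
for $H\geq H_0$, and hence, with a smaller $c$, for all $H\geq1$. Thus the event $\{\lambda_T<1/T\}$ contributes at most $CT^4\ee^{-cT}$. Moreover, all moments of $\lambda_T^{-1}\one_{\{\lambda_T\geq1/T\}}$ are bounded in $T$ and $\vt$.

Next we use the method of mixtures, see \cite{PLS}. Integrating the inequality $\bE_\vt\exp\{\eta^\top M_T-\frac12\eta^\top I_T\eta\}\leq1$ over $\eta$ with respect to $\cN_2(0,\Id)$, we obtain $\bE_\vt U\leq1$, where
\[
U:=\det(\Id+I_T)^{-1/2}\exp\Big\{\frac12M_T^\top(\Id+I_T)^{-1}M_T\Big\}.
\]
Since $I_T^{-2}\leq(\lambda_T^{-1}+\lambda_T^{-2})(\Id+I_T)^{-1}$ as quadratic forms,
\[
\|I_T^{-1}M_T\|^2\leq2\big(\lambda_T^{-1}+\lambda_T^{-2}\big)\big(\log^+U+\log(1+\tr I_T)\big).
\]
By \eqref{negmom} and H\"older's inequality, $\bE_\vt\tr I_T\leq C$. So both logarithms have bounded moments of all orders. The assertion follows from \eqref{MLE}.
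\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_affine}.}
Every estimator satisfies
\begin{align}\label{split}
\EE_\vt(t_T-\alpha^\top\vt)^2\geq\PP(\tau>T)\;\EE^*_{\vt,T}(t_T-\alpha^\top\vt)^2.
\end{align}
By Lemma \ref{Lem_exact}, equality holds for $t_T=\alpha^\top\widehat\vt_T$.

Under $\PP^*_{\vt,T}$, the law of $Y$ does not depend on $\vt$, and the path of $Y$ is positive and continuous on $[0,T]$. Girsanov's theorem, applied conditionally on $Y$, gives for the laws of $(Z_t)_{t\in[0,T]}$
\[
\log\frac{\dd\PP^*_{\vt+\eta/\sqrt T,\,T}}{\dd\PP^*_{\vt,T}}=\eta^\top M_T-\frac12\,\eta^\top I_T\eta.
\]
By Lemma \ref{Lem_CLT}, the conditioned experiments are locally asymptotically normal at every interior point of $\Theta$. Theorem \ref{Thm_Hajek} and the continuity of $\Sigma_\alpha$ yield
\[
\liminf_{T\to\infty}\;T\inf_{t_T}\sup_{\vt\in\Theta}\EE^*_{\vt,T}(t_T-\alpha^\top\vt)^2\geq\max_{\vt\in\Theta}\Sigma_\alpha(\vt).
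\]
Conversely, if $\vt_T\to\vt$ in $\Theta$, then \eqref{MLE} and Lemmas \ref{Lem_CLT} and \ref{Lem_UI} give
\[
T\,\EE^*_{\vt_T,T}\big(\alpha^\top(\widehat\vt_T-\vt_T)\big)^2\to\Sigma_\alpha(\vt).
\]
Since $\Theta$ is compact, the normalized conditional risk of $\alpha^\top\widehat\vt_T$ converges to $\Sigma_\alpha$ uniformly on $\Theta$. The theorem now follows from \eqref{split} and \eqref{survival}.
\proofend

\begin{Rem}
The matrix $\cJ(\vt)^{-1}$ is the covariance matrix $\Sigma_2^{\mathrm{MLE}}$ of \cite[Theorem 7.2]{BDLP} with $a$ replaced by $1-a$. So the limit law found there for $a>1/2$ also determines the best possible constant for $a<1/2$.
\proofend
\end{Rem}

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Estimates for transition probabilities}

We begin with the process $Y$. Throughout, $0<t\leq2$, so that $s_t$ is comparable to $t$. By Proposition \ref{Pro_CIR}(ii),
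\begin{gather}
\PP_z(Y_t\leq r)\leq C\,(1\wedge r/t)^{2a},\qquad r>0,\label{A1}\\
\PP_z(Y_t\leq r)\geq c\,\ee^{-Cy/t}(r/t)^{2a},\qquad0<r\leq t,\label{A2}
\end{gather}
where for \eqref{A2} we keep only the term $N=0$. The same representation shows that $\PP_z(Y_{t-s}\leq r)$ decreases in $y$. By the Markov property and Chebyshev's association inequality, $\EE_z(Y_s\one_{\{Y_t\leq r\}})\leq\EE_z(Y_s)\,\PP_z(Y_t\leq r)$ for $s\leq t$. Therefore
\begin{align}\label{A3}
\EE_z\big(A_t\one_{\{Y_t\leq r\}}\big)\leq(yt+at^2)\,\PP_z(Y_t\leq r).
\end{align}
Proposition \ref{Pro_CIR}(i) gives $A_t\geq c\int_0^{t/4}S_u\,\dd u$. By comparison and scaling, $A_t$ is stochastically larger than $ct^2\int_0^1S_u\,\dd u$ with $S_0=0$. The Laplace transform of the last integral decays faster than any power, so all its negative moments are finite. Thus, for all $z$,
\begin{align}\label{A4}
\EE_zA_t^{-1/2}\leq C/t.
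\end{align}

The next lemma is an elementary counterpart of the Gaussian density bounds of Nourdin and Viens \cite{NV}. It needs no pointwise lower bound for $Y$.

\begin{Lem}\label{Lem_cond}
For every interval $J$ we have $\PP_z(X_t\in J\,|\,Y)\leq C|J|A_t^{-1/2}$. If $\rho\geq1$, $|x|\leq\rho$ and $J\subset[-\rho,\rho]$, then $\PP_z(X_t\in J\,|\,Y)\geq c_\rho|J|$ on the event $\{1/\rho\leq A_t\leq\rho\}$.
\end{Lem}

\noindent{\bf Proof.}
We condition on $Y$. Then $W_s:=\int_0^s\sqrt{Y_r}\,\dd B_r$ is a Gaussian martingale with variance $A_s$. The standard normal variable $\xi:=W_t/\sqrt{A_t}$ is independent of the bridge $W_s^\circ:=W_s-A_sW_t/A_t$, $s\leq t$. For $\eta\in\RR$, let $X^\eta$ solve
\[
X_s^\eta=x+\int_0^sf(X_r^\eta)\,\dd r+W_s^\circ+\eta\,\frac{A_s}{\sqrt{A_t}},\qquad s\leq t.
\]
Then $X=X^\xi$ on $[0,t]$. For $\eta>\eta'$, the difference $D:=X^\eta-X^{\eta'}$ solves $\dot D_s=\chi_sD_s+(\eta-\eta')Y_s/\sqrt{A_t}$, with $D_0=0$ and some measurable function $\chi$ satisfying $|\chi_s|\leq K_1$. Consequently,
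\[
\ee^{-2K_1}\sqrt{A_t}\leq\frac{X_t^\eta-X_t^{\eta'}}{\eta-\eta'}\leq\ee^{2K_1}\sqrt{A_t}.
\]
Given $W^\circ$, the set $\{\eta:X_t^\eta\in J\}$ is thus an interval whose length is comparable to $|J|/\sqrt{A_t}$. This proves the upper bound.

The event $\{\sup_{s\leq t}|W_s^\circ|\leq\sqrt{A_t}\}$ has a fixed positive probability, since $W^\circ/\sqrt{A_t}$ is a time-changed standard Brownian bridge. On this event, and under the assumptions of the lower bound, Gronwall's inequality gives $|X_t^0|\leq C_\rho$. The interval above then lies in $[-C_\rho,C_\rho]$, where the density of $\xi$ is bounded from below.
\proofend

\medskip
\noindent{\bf Proof of Lemma \ref{Lem_trans}.}
(i) By Lemma \ref{Lem_cond}, the probability is at most
\[
\EE_z\Big(\big(1\wedge C|J|A_{t/2}^{-1/2}\big)\,\one_{\{Y_t\leq r\}}\Big).
\]
Apply the Markov property of $Y$ at time $t/2$, then \eqref{A1}, and then \eqref{A4}.

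(ii) By \eqref{A2}, $\PP_z(Y_t\leq r)\geq c_\rho r^{2a}$. Let $\rho'\geq\rho\vee1$. By \eqref{A3} and \eqref{A1},
\[
\PP_z(Y_t\leq r,\,A_t>\rho')\leq C_\rho\,r^{2a}/\rho'.
\]
By the Markov property at time $t/2$, \eqref{A1} and \eqref{A4},
\[
\PP_z(Y_t\leq r,\,A_t<1/\rho')\leq Cr^{2a}\,\PP_z(A_{t/2}<1/\rho')\leq Cr^{2a}/\sqrt{\rho'}.
\]
So we can choose $\rho'$, depending on $\rho$, with $\PP_z(Y_t\leq r,\,1/\rho'\leq A_t\leq\rho')\geq c_\rho r^{2a}$. Now apply the lower bound of Lemma \ref{Lem_cond} with $\rho'$.

(iii) The inequalities of Gronwall and Doob give $\EE_z((X_t-x)^2\,|\,Y)\leq C(t^2+A_t)$. Since $y\leq t\leq\kappa h$, it follows from \eqref{A3} that
\[
\PP_z(Y_t\leq r,\,|X_t-x|>h)\leq C\,\frac{t^2}{h^2}\,\PP_z(Y_t\leq r)\leq C\kappa^2\,\PP_z(Y_t\leq r).
\]
Choose $\kappa\in(0,1)$ with $C\kappa^2\leq1/2$, and use \eqref{A2}.
\proofend

\end{document}
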